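# The Optimal Uptime of a Backed Stablecoin under Random-Walk Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest long-run fraction of time, or *uptime*, for which a stablecoin backed by a volatile coin can trade inside a given price window. We assume that the backing coin has an exogenous price with i.i.d. log-returns of finite variance, that the system contains a bounded amount of it, and that nobody foresees prices. The mechanism is arbitrary, except that it cannot write down balances and is on peg only when trades of some fixed size in backing coins are possible. We show that one speculator, with an arbitrarily small endowment, holds every such mechanism to an uptime $U^*$. The bound is attained by a rule that does not know the return distribution and never depletes its reserves: always mint, and suspend redemptions whenever the reserve ratio is below a slowly increasing threshold. For geometric Brownian prices with log-drift $g$, volatility $\sigma$ and $\theta=2g/\sigma^2\in(0,1)$, the value $U^*$ converges under frequent trading to the root $V\ge\theta$ of $\mathrm{KL}(\theta\,\|\,V)=\theta\log(\alpha/\beta)$, where $\alpha$ and $\beta$ are the mint and redeem prices.

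## 1 Introduction

A backed stablecoin holds its price by offering to exchange tokens for about a dollar's worth of a reserve asset. If that asset is a cryptocurrency, a smart contract can make the offer without a custodian. But the offer also lets traders move in and out of a volatile asset at the expense of the reserves.

Molinet and Filos-Ratsikas [11] made this danger precise. They showed that a mechanism with constant mint and redeem prices is eventually drained unless the window between those prices covers the long-run fluctuations of the backing coin. They asked whether secondary stabilization mechanisms, such as equity tokens, change the conclusion, and suggested treating the whole design space axiomatically.

A mechanism with more instruments need not fail once and for all. It can leave the peg, recover and return. So the question becomes quantitative: *for what fraction of the time can the best design stay on peg, and which design is it?* We answer both parts when the log-price of the backing coin is a random walk.

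### 1.1 Our Contributions

In Section 2, we describe a stablecoin system by three axioms. The system contains a bounded amount of backing coin. Nobody knows future prices. Balances are not written down, and whenever the coin is on peg, a fixed amount of backing coin can be exchanged for it, in either direction, inside the window. The axioms allow equity tokens, bonds, dynamic or personalized fees, randomization, a secondary market and any number of agents.

Section 3 shows that a very simple design is optimal in this class. We call it the *redemption gate*. It always mints, and it redeems only when its reserve ratio is above a threshold.

**Informal Theorem 1.** *Suppose log-returns are i.i.d. with finite, nonzero variance. There is a number $U^*$ such that an arbitrarily small speculator holds the uptime of every system satisfying the axioms to at most $U^*$. The redemption gate with a slowly increasing threshold has uptime at least $U^*$, however the agents trade.*

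The same gate is optimal for every return distribution. Secondary tokens therefore add nothing to the long-run uptime that can be guaranteed. We also determine exactly when $U^*$ is $0$ or $1$, and show that suspending redemptions is unavoidable whenever $U^*<1$.

In Section 4, we compute the optimum.

**Informal Theorem 2.** *Suppose the price is a geometric Brownian motion with log-drift $g$ and volatility $\sigma$, and let $\theta=2g/\sigma^2$. Then $U^*=0$ if $\theta\le0$, and $U^*=1$ if $\theta\ge1$. In between, as timesteps become short, $U^*$ tends to the root $V\in[\theta,1)$ of*

$$\theta\log\frac{\theta}{V}+(1-\theta)\log\frac{1-\theta}{1-V}=\theta\log\frac{\alpha}{\beta},$$

*where $[\beta,\alpha]$ is the price window. With no fees, $V=2g/\sigma^2$.*

### 1.2 Related Work

The closest work is [11]. We take from it the price window model, the accounting in backing coins, and the principle that finite funds cannot absorb unlimited trading losses. Its main theorem concerns a fixed window and a speculator whose profit is comparable to that of an omniscient trader. Our speculator uses only past prices, and our mechanism may react to it. The criterion of [11] also gives no verdict when the price of the backing coin tends to infinity. For random walks, we show that this is exactly the case in which positive uptime is possible.

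That finite stocks cannot support a fixed price forever is a classical theme, going back to Townsend [17]. Klages-Mundt and Minca [7] identify stable and unstable regimes of a Dai-like design. Li and Mayer [9] and d'Avernas et al. [2] study depegging by issuers who maximize their own value. Neuman and Schied [12] and Neuman et al. [13] study the inventory of a central bank that defends a band at all times. To our knowledge, the optimal uptime over all mechanisms has not been determined before.

Suspension of convertibility is an old remedy for bank runs [4], and several stablecoins condition their offers on the state of the system. Djed [18] restricts minting when its reserve ratio is low. Klages-Mundt and Schuldenzucker [8] lower the redemption price along a curve, and Dexy [1] replaces redemption with rule-based interventions. What is new here is the optimality of suspension among all designs, together with its value.

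Our proofs borrow several ideas. That rebalancing profits from volatility is well known [5], as are band strategies under proportional fees [3, 16] and shadow prices inside a spread [6]. Our condition for $U^*=1$ says that the backing coin is the growth-optimal, or numeraire, portfolio [10]. We use Shapley's contraction argument for discounted games [15] and the vanishing-discount method [14].

## 2 The Model

Time is discrete, and $p_t>0$ is the exogenous dollar price of the backing coin at timestep $t$. Write

$$X_t=\log(p_t/p_{t-1}),\qquad Y_t=e^{-X_t}.$$

Thus $Y_t$ is the factor by which the value of a dollar, measured in backing coins, changes. We assume throughout that the $X_t$ are i.i.d. with finite, nonzero variance, and write $X,Y$ for generic copies. We fix a *price window* $[\beta,\alpha]$ with $0<\beta\le1\le\alpha$.

### 2.1 Systems and Uptime

A *system* consists of a mechanism, a set of agents, and any markets in which they trade. At timestep $t$, the price $p_t$ is revealed. The system is then either *on peg* ($o_t=1$) or not ($o_t=0$). Agents observe $o_t$ and trade. We require the following axioms, for some constants $\kappa>0$ and $N<\infty$.

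1. **Access.** Agents keep their coins until they choose to trade them. When $o_t=1$, an agent can buy stablecoins for at most $\alpha$ dollars each, and sell them for at least $\beta$ dollars each. Trades settle in backing coins at price $p_t$. Purchases and sales may each have any size up to $\kappa$ backing coins.
2. **Conservation.** Holdings are nonnegative, and the mechanism and the agents together never hold more than $N$ backing coins.
3. **No foresight.** There is a filtration $(\mathcal F_t)$ such that all prices and decisions up to timestep $t$, including randomized decisions, are $\mathcal F_t$-measurable, and $X_{t+1}$ is independent of $\mathcal F_t$.

We call $\kappa$ the *depth*. It may be arbitrarily small. No trade needs to be available when $o_t=0$.

**Definition 2.1 (Uptime).** The *uptime* over the first $T$ timesteps is $A_T=\frac1T\sum_{t=1}^T o_t$.

### 2.2 The Redemption Gate

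Let $R_t$ be the reserves, in backing coins, and $S_t$ the supply of stablecoins at the end of timestep $t$. Initially $R_0>0$ and $S_0=0$.

**Definition 2.2 (Redemption gate).** The *gate with thresholds* $\rho_t\ge2$ follows two rules.

- **Minting:** At every timestep, it mints any quantity at price $\alpha$.
- **Redeeming:** If $p_tR_{t-1}\ge\rho_tS_{t-1}$, it sets $o_t=1$ and redeems any quantity at price $\beta$ throughout timestep $t$. Otherwise, it sets $o_t=0$ and redeems nothing.

Even if every stablecoin is redeemed at once,

$$R_t\ge(1-1/\rho_t)R_{t-1}>0. \tag{1}$$

So the gate honors all its offers and never depletes its reserves, on any sequence of prices.

### 2.3 Our Scope

The axioms exclude mechanisms that rebase or confiscate balances, and those that print their own backing coin without limit. A fixed interest rate $r$ per timestep, of either sign, is covered by replacing $p_t$ with $p_te^{-rt}$. Depth is measured in backing coins, so a market that becomes negligible relative to the backing coin does not count as on peg. Finally, our guarantees are worst-case over the behavior of agents. We do not assume that agents maximize a utility.

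## 3 General Results

### 3.1 Intuition

The following calculation is only heuristic. Let $\alpha=\beta=1$, and let returns be small, with mean $g$ and variance $\sigma^2$. Suppose a speculator resets its stablecoin holding to the value of one backing coin whenever it can.

While the system is on peg, the speculator earns $\mathbb E[Y]-1\approx\sigma^2/2-g$ backing coins per timestep. While the system is off peg, the speculator cannot rebalance. By choosing when to return, the mechanism can make it lose about $g$ per timestep, but no more. The speculator cannot gain forever, so the uptime $A$ must satisfy

$$A(\sigma^2/2-g)-(1-A)g\le0,\qquad\text{that is,}\qquad A\le 2g/\sigma^2.$$

This also suggests when to leave the peg. The speculator most wants to redeem after the backing coin has fallen, and that is when the reserve ratio is low.

### 3.2 The Optimal Mechanism

Our main result is proved in Appendix A.

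**Theorem 3.1.** *Fix a return distribution with finite, nonzero variance and a window $[\beta,\alpha]$. There is a number $U^*\in[0,1]$, depending only on these, for which the following hold under Axioms 1–3.*

*(a) For every endowment $n_0>0$ and depth $\kappa>0$, there is a speculator strategy such that, in every system of depth $\kappa$ and whatever the other agents do,*

$$\limsup_{T\to\infty}A_T\le U^*\quad\text{almost surely.}$$

*(b) For every $R_0>0$ and whatever the agents do, the gate with $\rho_t=2+\log t$ satisfies*

$$\liminf_{T\to\infty}A_T\ge U^*\quad\text{almost surely.}$$

*(c) The gate with a constant threshold $\rho\ge2$ satisfies (b) with $U^*-C/\rho$ in place of $U^*$. The constant $C$ depends only on the return distribution and the window.*

The next two results are proved in Appendix B, under the same assumptions.

**Theorem 3.2.** *For every window, $U^*=0$ if and only if $\mathbb E[X]\le0$, and $U^*=1$ if and only if $\mathbb E[Y]\le1$.*

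**Proposition 3.3.** *Suppose $\mathbb E[Y]>1$. For every $n_0,\kappa>0$, there is a speculator with endowment $n_0$ and the following property. Any system of depth $\kappa$ that offers the sales in Axiom 1 at every timestep is almost surely on peg only finitely many times.*

### 3.3 Interpretation

There are three regimes. If the backing coin does not appreciate in the long run, every design can be kept off peg almost all the time. If it appreciates fast enough that $\mathbb E[Y]\le1$, the gate is on peg almost all the time. In between, every design can be forced off peg for a positive fraction of the time, and the gate makes that fraction as small as possible.

The width of the window does not move the boundaries between these regimes. The initial reserves do not affect $U^*$ at all, and neither does the capital of equity holders.

Proposition 3.3 shows which side of the window has to give. A natural policy for a distressed mechanism is to stop minting and keep redeeming at $\beta$. When $U^*<1$, a mechanism that always keeps this promise can be forced off peg permanently. The gate makes the opposite choice: it always maintains the price ceiling and temporarily gives up the floor.

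## 4 Case Study: Geometric Brownian Prices

We now compute $U^*$ when timesteps are short. Consider a sequence of return distributions $X^{(n)}$, and put $h_n=\frac12\mathbb E[(X^{(n)})^2]$. Assume that

$$\frac{\mathbb E[X^{(n)}]}{h_n}\to\theta\in(0,1),\qquad \frac{\mathbb E\big[(X^{(n)})^2\,\mathbf 1\{|X^{(n)}|>r\}\big]}{h_n}\to0\quad\text{for every }r>0. \tag{2}$$

The main example is $\log p_t=gt+\sigma B_t$, with $B$ a Brownian motion, observed at intervals tending to zero. There $\theta=2g/\sigma^2$, and Theorem 3.2 settles the cases $\theta\le0$ and $\theta\ge1$.

Write $\mathrm{KL}(\theta\|V)=\theta\log\frac\theta V+(1-\theta)\log\frac{1-\theta}{1-V}$. This increases from $0$ to $\infty$ as $V$ runs over $[\theta,1)$.

**Theorem 4.1.** *Under (2), the optimal uptime $U_n^*$ converges to the unique $V\in[\theta,1)$ satisfying*

$$\mathrm{KL}(\theta\,\|\,V)=\theta\log(\alpha/\beta).$$

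**Example.** Take an annual volatility of $80\%$ and an annual log-drift of $16\%$, so that $\theta=1/2$. The equation becomes $4V(1-V)=\beta/\alpha$. For the window $[1-\varepsilon,1+\varepsilon]$, we obtain:

| Fee $\varepsilon$ | 0 | 0.1% | 1% | 5% | 25% |
|---|---|---|---|---|---|
| Optimal uptime $V$ | 50.0% | 52.2% | 57.0% | 65.4% | 81.6% |

An uptime of $99\%$ would require a mint price more than 25 times the redeem price.

Our bound on the constant in Theorem 3.1(c) is not uniform as timesteps become short. The next result shows that a moderate threshold is nevertheless useful in this limit. For example, $\rho=4$ secures at least three quarters of the no-fee optimum.

**Proposition 4.2.** *Assume (2), and fix $\rho\ge2$ with $\rho>\alpha$. Whatever the agents do, the gate with constant threshold $\rho$ almost surely satisfies*

$$\liminf_{T\to\infty} A_T\ge(1-\beta/\rho)\,\theta-o(1),$$

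*where the error tends to zero as $n\to\infty$ and does not depend on the agents.*

Both results are proved in Appendix C.

## 5 Future Work

**Bounded collateral.** The gate reaches $U^*$ by letting its threshold grow without bound. We have not determined the best uptime under a fixed limit on the collateral requirement, or over a finite horizon.

**Dependent returns.** When drift and volatility change over time, a mechanism may want to condition on more than its reserve ratio. It is open whether one rule is optimal for all stationary return processes.

**Prices off peg.** Uptime does not measure how far the market price falls during a suspension. Studying this would require a model of the secondary market, and perhaps of feedback on the price of the backing coin.

## References

1. A. Chepurnoy, A. Saxena, L. G. D'Angelo. Dexy: A simple stablecoin design based on an algorithmic central bank. arXiv:2610.03841, 2026.
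2. A. d'Avernas, V. Maurin, Q. Vandeweyer. Can stablecoins be stable? Working paper, 2022.
3. M. H. A. Davis, A. R. Norman. Portfolio selection with transaction costs. *Math. Oper. Res.* 15, 1990.
4. D. W. Diamond, P. H. Dybvig. Bank runs, deposit insurance, and liquidity. *J. Political Economy* 91, 1983.
5. R. Fernholz, B. Shay. Stochastic portfolio theory and stock market equilibrium. *J. Finance* 37, 1982.
6. J. Kallsen, J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. *Ann. Appl. Probab.* 20, 2010.
7. A. Klages-Mundt, A. Minca. While stability lasts: A stochastic model of non-custodial stablecoins. arXiv:2004.01304, 2020.
8. A. Klages-Mundt, S. Schuldenzucker. Designing autonomous markets for stablecoin monetary policy. arXiv:2212.12398, 2022.
9. Y. Li, S. Mayer. Money creation in decentralized finance: A dynamic model of stablecoin and crypto shadow banking. Working paper, 2021.
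10. J. B. Long. The numeraire portfolio. *J. Financial Economics* 26, 1990.
11. K. Molinet, A. Filos-Ratsikas. A theoretical approach to stablecoin design via price windows. arXiv:2602.15981, 2026.
12. E. Neuman, A. Schied. Protecting pegged currency markets from speculative investors. arXiv:1801.07784, 2018.
13. E. Neuman, A. Schied, C. Weng, X. Xue. A central bank strategy for defending a currency peg. arXiv:2008.00470, 2020.
14. M. Schäl. Average optimality in dynamic programming with general state space. *Math. Oper. Res.* 18, 1993.
15. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.* 39, 1953.
16. M. Taksar, M. J. Klass, D. Assaf. A diffusion model for optimal portfolio selection in the presence of brokerage fees. *Math. Oper. Res.* 13, 1988.
17. R. M. Townsend. The eventual failure of price fixing schemes. *J. Economic Theory* 14, 1977.
18. J. Zahnentferner, D. Kaidalov, J.-F. Etienne, J. Díaz. Djed: A formally verified crypto-backed pegged algorithmic stablecoin. IACR ePrint 2021/1069.

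# APPENDIX

## A Proof of Theorem 3.1

We define one kind of certificate for the speculator and another for the gate. We show that each bounds the uptime, and then that the two bounds meet.

### A.1 Certificates

We measure a holding of $S$ stablecoins by its *position* $x=S/p_t$. Without trading, the position $x$ becomes $xY_{t+1}$ at the next timestep. Trading from position $x$ to position $y$ at the window prices yields

$$c(x,y)=\beta(x-y)^+-\alpha(y-x)^+=\min\{\beta(x-y),\,\alpha(x-y)\}$$

backing coins. For a function $\phi$ on $[0,\infty)$, write $P\phi(x)=\mathbb E[\phi(xY)]$.

A *speculator certificate of level $U\ge0$* is a bounded measurable function $\phi$, together with a band $[a,b]\subset[0,\infty)$, such that for all $x\ge0$,

$$P\phi(x)-\phi(x)\ge-U, \tag{S1}$$

$$c(x,\bar x)+P\phi(\bar x)-\phi(x)\ge1-U. \tag{S2}$$

Here $\bar x$ is the point of $[a,b]$ nearest to $x$.

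A *gate certificate of level $U$* is a nondecreasing function $\phi:[0,\infty)\to\mathbb R$, together with a number $u>0$, such that $\eta\mapsto\phi(e^\eta)$ is Lipschitz and

$$c(x,y)+P\phi(y)-\phi(x)\le\begin{cases}1-U&\text{if }x\le u\text{ and }y\ge0,\\ -U&\text{if }x>u\text{ and }y\ge x.\end{cases} \tag{G}$$

**We define $U^*$ to be the infimum of the levels of speculator certificates.** Taking $\phi=0$ and $a=b=0$ shows that $U^*\le1$.

### A.2 The speculator

Let $\Gamma(W)=\log W$ for $0<W\le1$, and $\Gamma(W)=W-1$ for $W\ge1$. Put $m=\min\{W,1\}$. If $|z|\le1/2$, then

$$\Gamma(W+mz)-\Gamma(W)\ge z-2z^2. \tag{3}$$

Indeed, $\Gamma'(W)=1/m$, and $\Gamma'$ is $(4/m^2)$-Lipschitz on $[m/2,\infty)$.

**Lemma A.1.** *Suppose a speculator certificate of level $U$ exists, and let $n_0,\kappa,\delta>0$. Then some speculator with endowment $n_0$ forces $\limsup A_T\le U+2\delta$ almost surely in every system of depth $\kappa$.*

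*Proof.* Add a constant to $\phi$ so that $0\le\phi\le H$. Put $C=\max\{H+1,\alpha a\}$. Choose a positive integer $n\ge H/\delta$, and set

$$\lambda=\min\Big\{\frac1{2nC},\ \frac\kappa C,\ \frac\delta{2nC^2}\Big\}.$$

Divide time into blocks of $n$ timesteps. At the start of block $j$, the speculator sets aside its stablecoins forever. If it has $W_j$ backing coins, it chooses the stake $s=\lambda\min\{W_j,1\}$.

Within the block, let $sx_t$ be its position before trading, not counting coins set aside. Thus $x_t=0$ at the first timestep. If $o_t=0$, it does nothing, and we put $y_t=x_t$. If $o_t=1$, it moves to position $sy_t$, where $y_t=\bar x_t$. When this would raise more than $s(H+1)$ backing coins, it sells only enough to raise that amount and sets the remaining excess aside. It also sets aside any benefit from prices better than $\alpha$ or $\beta$.

Its income at timestep $t$ is therefore $s\pi_t$, where

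$$\pi_t=o_t\min\{c(x_t,\bar x_t),H+1\},\qquad|\pi_t|\le C.$$

By the choice of $\lambda$, every trade has size at most $\kappa$, and the speculator spends at most $W_j/2$ in the block. So the strategy is feasible.

At every timestep,

$$\pi_t+P\phi(y_t)-\phi(x_t)\ge o_t-U.$$

This is (S1) or (S2), unless the cap on sales binds. In that case the left side is at least $1$.

Let $G_j$ and $O_j$ be the sums of $\pi_t$ and $o_t$ over block $j$. Since $x_{t+1}=y_tY_{t+1}$ within the block, the terms in $\phi$ telescope in conditional expectation. Hence

$$\mathbb E[O_j-G_j\mid\text{history before block }j]\le nU+H\le n(U+\delta).$$

The strong law for bounded martingale differences gives, almost surely,

$$\limsup_{J\to\infty}\frac1{nJ}\sum_{j\le J}(O_j-G_j)\le U+\delta. \tag{4}$$

On the other hand, $W_{j+1}=W_j+\lambda\min\{W_j,1\}G_j$ and $2\lambda G_j^2\le\delta n$. By (3) and conservation,

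$$\Gamma(N)-\Gamma(n_0)\ge\lambda\sum_{j\le J}(G_j-\delta n)\quad\text{for all }J.$$

So $\limsup\frac1{nJ}\sum_{j\le J}G_j\le\delta$. Adding this to (4) proves the lemma. ∎

To prove Theorem 3.1(a), run countably many of these strategies in separate accounts. Account $i\ge1$ uses endowment $2^{-i}n_0$, depth $2^{-i}\kappa$, tolerance $\delta=1/i$, and a certificate of level at most $U^*+1/i$. Their combined purchases and sales are within the depth, and each account holds at most $N$ backing coins. The proof of Lemma A.1 applies to each account, so $\limsup A_T\le U^*+3/i$ almost surely for every $i$.

### A.3 The gate

**Lemma A.2.** *Suppose $(\phi,u)$ is a gate certificate of level $U$. Whatever the agents do, the gate with $\rho_t=2+\log t$ has $\liminf A_T\ge U$ almost surely. The gate with constant threshold $\rho$ has $\liminf A_T\ge U-u/(\rho-1)$ almost surely.*

*Proof.* Put $M_t=\rho_tu$, and define

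$$z_t=\frac{M_tS_{t-1}}{p_tR_{t-1}},\qquad y_t=\frac{M_tS_t}{p_tR_t}.$$

Then $o_t=1$ exactly when $z_t\le u$. We claim that

$$M_t\log\frac{R_t}{R_{t-1}}\ \ge\ P\phi(y_t)-\phi(z_t)+U-o_t-\frac{u}{\rho_t-1}. \tag{5}$$

Offsetting mints and redemptions can only increase $R_t$. This raises the left side and does not raise the right side. So we may assume that all trades at timestep $t$ are in one direction, at a price $\nu\in\{\alpha,\beta\}$. Such trades preserve $R-\nu S/p_t$. Dropping subscripts on $M,\rho,y,z$, we get

$$R_t(M-\nu y)=R_{t-1}(M-\nu z).$$

There are three cases.

*Redemption.* Here $y\le z\le u$. Since $\beta\le1$,

$$M\log\frac{R_t}{R_{t-1}}=-\int_y^z\frac{\beta M}{M-\beta s}\,ds\ge-\beta(z-y)\frac\rho{\rho-1}\ge-c(z,y)-\frac u{\rho-1}.$$

Now (G) gives (5).

*Minting or no trade, with $\alpha z<M$.* Here $z\le y<M/\alpha$, and

$$M\log\frac{R_t}{R_{t-1}}=\int_z^y\frac{\alpha M}{M-\alpha s}\,ds\ge\alpha(y-z)=-c(z,y).$$

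Again (G) gives (5).

*Minting or no trade, with $\alpha z\ge M$.* Here $y\le z$, and the left side of (5) is nonnegative. Monotonicity and (G), applied to the pair $(z,z)$, give $P\phi(y)\le P\phi(z)\le\phi(z)+o_t-U$. This completes the proof of (5).

We now sum (5) over $t\le T$. Let $L$ be the Lipschitz constant of $\eta\mapsto\phi(e^\eta)$. We have $z_1=0$ and $z_{t+1}=y_tY_{t+1}\rho_{t+1}/\rho_t$. Since $\phi(z_{T+1})\ge\phi(0)$,

$$\sum_{t\le T}\big(P\phi(y_t)-\phi(z_t)\big)\ge\sum_{t\le T}\big(P\phi(y_t)-\phi(y_tY_{t+1})\big)-L\log\frac{\rho_{T+1}}{\rho_1}.$$

The sum on the right is a martingale whose increments have variance at most $L^2\mathbb E[X^2]$. So the right side is $o(T)$ almost surely.

For the left side of (5), let $\ell_t=\log(N/R_t)$, which is nonnegative by conservation. Summation by parts gives

$$\sum_{t\le T}M_t(\ell_{t-1}-\ell_t)\le M_1\ell_0+\sum_{t<T}(M_{t+1}-M_t)\ell_t.$$

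For a constant threshold, this upper bound is constant. For $\rho_t=2+\log t$, we have $M_{t+1}-M_t\le u/t$, while (1) gives $\ell_t\le\ell_0+\sum_{s\le t}2/\rho_s=o(t)$. In both cases the upper bound is $o(T)$. Therefore, almost surely,

$$A_T\ge U-\frac1T\sum_{t\le T}\frac u{\rho_t-1}-o(1),$$

and both statements follow. ∎

Playing the speculator of Theorem 3.1(a) against the gate gives the following consequence.

**Corollary A.3.** *Every gate certificate has level at most $U^*$.*

### A.4 The bounds meet

**Lemma A.4.** *If $U^*>0$, then $\mathbb E[X]>0$, and there is a gate certificate of level $U^*$.*

*Proof.* For a function $\psi$ on $[0,\infty)$, define

$$\hat\psi(x)=\sup_{y\ge0}\{c(x,y)+\psi(y)\},\qquad Q\psi=\min\{\psi,\ \hat\psi-1\}.$$

The operator $Q$ describes a game in which the mechanism either forbids trade, or allows it and scores one point. Since $\hat\psi\ge\psi$, we have $\psi-1\le Q\psi\le\psi$.

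The function $c$ is jointly concave, and it is nondecreasing and $\alpha$-Lipschitz in $x$. So if $\psi$ is concave and $\hat\psi$ is finite, then $\hat\psi$ is concave, nondecreasing and Lipschitz.

*Step 1: a discounted game.* Fix $\gamma\in(0,1)$. Consider the continuous, concave, nondecreasing functions from $[0,\infty)$ to $[-\gamma/(1-\gamma),0]$. They form a complete metric space under the supremum norm. The map $\Psi\mapsto\gamma PQ\Psi$ preserves this space and is a $\gamma$-contraction. Let $\Psi$ be its fixed point, and put

$$\psi_\gamma=\Psi-\Psi(0),\qquad\phi_\gamma=Q\psi_\gamma,\qquad U_\gamma=-\frac{1-\gamma}\gamma\Psi(0)\in[0,1].$$

Then $\psi_\gamma\ge0$, and the fixed point equation reads

$$P\phi_\gamma=\psi_\gamma/\gamma-U_\gamma\ \ge\ \psi_\gamma-U_\gamma. \tag{6}$$

Let $a$ and $b$ be the smallest maximizers of $\psi_\gamma(y)-\alpha y$ and $\psi_\gamma(y)-\beta y$, respectively. They exist because $\psi_\gamma$ is bounded and continuous. By concavity, $a\le b$, and the supremum defining $\hat\psi_\gamma(x)$ is attained at the point $\bar x$ of $[a,b]$ nearest to $x$.

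Now (6) and $\phi_\gamma\le\psi_\gamma$ give (S1). Similarly, (6) and $\phi_\gamma\le\hat\psi_\gamma-1$ give (S2). So $\phi_\gamma$ is a speculator certificate of level $U_\gamma$, and $U_\gamma\ge U^*>0$.

At $x=0$, equation (6) says that $\min\{0,\hat\psi_\gamma(0)-1\}=-U_\gamma$. Hence $\hat\psi_\gamma(0)=1-U_\gamma$, which implies $\psi_\gamma(y)\le1-U^*+\alpha y$ for all $y$.

*Step 2: removing the discount.* By Helly's selection theorem, $\psi_\gamma$ converges pointwise to a function $\psi$ along some sequence $\gamma\uparrow1$. The limit is concave and nondecreasing, with $\psi(0)=0$. Put $\phi=Q\psi$.

Along the sequence, $\liminf\hat\psi_\gamma\ge\hat\psi$, and so $\liminf\phi_\gamma\ge\phi$. Since $\phi_\gamma\ge-1$, Fatou's lemma applies in (6). Together with Step 1, it gives

$$P\phi\le\psi-U^*,\qquad0\le\psi(y)\le1-U^*+\alpha y. \tag{7}$$

In particular, $\hat\psi$ is finite, and $\phi$ is concave and nondecreasing.

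*Step 3: $\psi(x)/x\to0$ as $x\to\infty$.* Suppose first that $\mathbb E[X]>0$. The first time $\tau$ at which $X_1+\dots+X_\tau\ge1$ then has finite mean. By (6), $P\psi_\gamma\ge P\phi_\gamma\ge\psi_\gamma-1$. So $\psi_\gamma(xY_1\cdots Y_t)+t$ is a submartingale. As $\psi_\gamma$ is bounded and nondecreasing, optional stopping yields

$$\psi_\gamma(x)\le\psi_\gamma(x/e)+\mathbb E[\tau].$$

The same inequality holds for $\psi$, which therefore grows at most logarithmically. It also follows that $\phi(x)-\phi(x/e)\le\mathbb E[\tau]+1$. By concavity, $x\phi'(x)\le2(\mathbb E[\tau]+1)$ almost everywhere. Thus $\eta\mapsto\phi(e^\eta)$ is Lipschitz in this case.

Suppose instead that $\mathbb E[X]\le0$. Then $\mathbb E[Y]>1$, by the strict form of Jensen's inequality. Let $m=\lim_{x\to\infty}\psi(x)/x$, so that $\psi(x)\ge mx$ by concavity. If $m>0$, then (7) gives

$$mx\,\mathbb E[Y]-1\le P\phi(x)\le\psi(x),$$

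which fails for large $x$. Hence $m=0$.

*Step 4: the optimal choice is a threshold.* A concave function vanishing at $0$ is subadditive. So the gain from buying, for $y\ge x$, satisfies

$$c(x,y)+\psi(y)-\psi(x)\le\psi(y-x)-\alpha(y-x)\le1-U^*.$$

The best gain from selling is

$$D(x)=\sup_{y\le x}q(y)-q(x),\qquad\text{where }q(x)=\psi(x)-\beta x.$$

The function $q$ is concave, and it tends to $-\infty$ by Step 3. Thus $D$ is nondecreasing, continuous on $(0,\infty)$ and unbounded. Also $D(x)\le\beta x$. There is therefore a largest $u\in(0,\infty)$ with $D(u)\le1$.

If $x\le u$, both gains are at most $1$, so $\phi(x)=\hat\psi(x)-1$. For every $y$, (7) gives

$$c(x,y)+P\phi(y)\le\hat\psi(x)-U^*=\phi(x)+1-U^*.$$

If $x>u$, then $D(x)>1$, so $\phi(x)=\psi(x)$. Moreover, $q$ is decreasing on $[x,\infty)$, because it is concave and takes a value larger than $q(x)$ to the left of $x$. For $y\ge x$, we get

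$$c(x,y)+P\phi(y)\le-\beta(y-x)+\psi(y)-U^*\le\phi(x)-U^*.$$

This proves (G) at level $U^*$.

*Step 5: $\mathbb E[X]>0$.* By (G), $P\phi\le\phi-U^*$ on $(u,\infty)$. Fix $x>u$, and let $\tau'$ be the first time that $xY_1\cdots Y_{\tau'}\le u$. Since $\phi\ge-1$, stopping at $\min\{\tau',t\}$ and letting $t\to\infty$ gives $\mathbb E[\tau']\le(\phi(x)+1)/U^*<\infty$. By Wald's identity,

$$\mathbb E[\tau']\,\mathbb E[X]\ge\log(x/u)>0.$$

So we are in the first case of Step 3, which supplies the Lipschitz condition. Hence $(\phi,u)$ is a gate certificate. ∎

Parts (b) and (c) of Theorem 3.1 are trivial when $U^*=0$. Otherwise they follow from Lemmas A.2 and A.4, with $C=2u$. ∎

## B The Three Regimes

**Proof of Theorem 3.2.** We prove four implications.

*If $\mathbb E[X]\le0$, then $U^*=0$.* This is part of Lemma A.4.

*If $\mathbb E[X]>0$, then $U^*>0$.* Consider the mechanism that mints and redeems only when $p_t>\max_{s<t}p_s$. It never pays more backing coins for a stablecoin than it received for it, so it can honor all its offers. The gaps between record prices are i.i.d. with finite mean. Its uptime thus converges to a positive constant, which is at most $U^*$ by Theorem 3.1(a).

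*If $\mathbb E[Y]\le1$, then $U^*=1$.* Take a speculator certificate of level $U$, with $0\le\phi\le H$. Let $x_1=0$ and $x_{t+1}=\bar x_tY_{t+1}$, so that $\mathbb E[x_{t+1}]\le\mathbb E[\bar x_t]$. Summing (S2) and using $c(x,y)\le\beta(x-y)$, we obtain

$$n(1-U)\le H+\beta\sum_{t\le n}\mathbb E[x_t-\bar x_t]\le H$$

for every $n$. Hence $U\ge1$.

*If $U^*=1$, then $\mathbb E[Y]\le1$.* Here (7) says that $\psi\ge P(\phi+1)$ and $\psi(x)\le\alpha x$. The function $\phi+1=\min\{\psi+1,\hat\psi\}$ is at least $\psi$, and is also at least $\min\{1,\beta x\}$. Using the first bound $n-1$ times and the second once gives

$$\alpha x\ge\psi(x)\ge\mathbb E\big[\min\{1,\beta xY_1\cdots Y_n\}\big].$$

Divide by $x$ and let $x\downarrow0$. By monotone convergence, $\alpha\ge\beta\,\mathbb E[Y]^n$ for all $n$. Hence $\mathbb E[Y]\le1$. ∎

**Proof of Proposition 3.3.** Since $\mathbb E[Y]>1$, we can choose $n$ and $C\ge1$ so that

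$$G=\min\{(\beta/\alpha)Y_1\cdots Y_n,\ C\}-1$$

has positive mean. Note that $|G|\le C$. Choose $\lambda>0$ with $\lambda C\le\min\{1/2,\kappa\}$ and $2\lambda C^2<\mathbb E[G]$.

Whenever the system is on peg and no bet is in progress, a speculator with $W$ backing coins spends $s=\lambda\min\{W,1\}$ of them on stablecoins. After $n$ timesteps, it sells these, stopping if the proceeds reach $sC$ and setting the rest aside. Its profit is $s$ times a copy of $G$.

Bets begin at stopping times and use disjoint sets of returns. The copies are therefore i.i.d., once we append independent copies if betting stops. If there were infinitely many bets, then (3) and the strong law would give $\Gamma(W)\to\infty$, contradicting conservation. So almost surely there are finitely many bets, and hence finitely many timesteps on peg. ∎

## C Proofs for Section 4

### C.1 Small steps

For a Lipschitz function $f:\mathbb R\to\mathbb R$ with derivative $k$, define

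$$\Delta_nf(\eta)=\frac{\mathbb E[f(\eta-X^{(n)})]-f(\eta)}{h_n}.$$

**Lemma C.1.** *Assume (2), and fix $f$ and $\delta>0$.*

*(i) Suppose $k$ is Lipschitz, and $k'-\theta k\ge B$ almost everywhere within some fixed positive distance of a set $I$. Then $\Delta_nf\ge B-\delta$ on $I$ for all large $n$.*

*(ii) Suppose that on $(-\infty,\eta_1]$, the function $k$ has a bounded, uniformly continuous derivative and satisfies $k'-\theta k\le B$, where $B\ge0$. Suppose that on $(\eta_1,\infty)$, it equals a constant $k_+$ with $0<k_+<k(\eta_1-)$. Then for all large $n$, we have $\Delta_nf\le B+\delta$ everywhere and $\Delta_nf\le-\theta k_++\delta$ on $(\eta_1,\infty)$.*

*Proof.* Suppose that at some point $\eta$,

$$f(\eta+s)\le f(\eta)+vs+ms^2/2\qquad\text{for }|s|\le r.$$

For $|s|>r$, the same bound holds after adding $C's^2$, where $C'=(\mathrm{Lip}(f)+|v|)/r+|m|/2$. Set $s=-X^{(n)}$ and take expectations. By (2),

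$$\Delta_nf(\eta)\le m-\theta v+o(1).$$

The error is uniform in $\eta$ if $r$ is fixed and $v,m$ are bounded. The same holds with the inequalities reversed.

For (i), choose $r$ so small that $k'\ge B+\theta k(\eta)-\delta/2$ almost everywhere on $[\eta-r,\eta+r]$, for every $\eta\in I$. Apply the reversed estimate with $v=k(\eta)$ and $m=B+\theta k(\eta)-\delta/2$.

For (ii), let $f_-$ extend the left piece of $f$ past $\eta_1$ by its second-order Taylor polynomial. Let $f_+$ extend the right piece as an affine function. The slope drops strictly at $\eta_1$, so $f=\min\{f_-,f_+\}$ on $[\eta_1-r,\eta_1+r]$ for small $r$. At $\eta\le\eta_1$, bound $f$ above by $f_-$, and use $v=k(\eta)$ and $m=k'(\eta)+\delta/2$, reducing $r$ if necessary. At $\eta>\eta_1$, bound $f$ above by $f_+$, and use $v=k_+$ and $m=0$. ∎

### C.2 Proof of Theorem 4.1

We construct certificates of both kinds with levels close to $V$.

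*The common part.* Put

$$k_0=\frac{1-V}{1-\theta},\qquad k_1=\frac V\theta,\qquad\eta_0=\log\frac{k_0}\alpha.$$

Since $V\ge\theta$, we have $k_0\le1\le k_1$. Define $k_*(\eta)=\alpha e^\eta$ for $\eta\le\eta_0$. For $\eta\ge\eta_0$, let $k_*$ solve

$$k_*'=\theta k_*+1-V,\qquad k_*(\eta_0)=k_0.$$

As $\theta k_0+1-V=k_0$, the function $k_*$ is continuously differentiable. It satisfies $0\le k_*'-\theta k_*\le1-V$, with equality on the right for $\eta\ge\eta_0$. Also $k_*'\le k_*$, so $k_*(\eta)e^{-\eta}$ is nonincreasing. It equals $\alpha$ for $\eta\le\eta_0$.

Let $\eta_1\ge\eta_0$ be the point where $k_*=k_1$. Between $\eta_0$ and $\eta_1$, the quantity $\theta k_*+1-V$ grows exponentially at rate $\theta$, from $k_0$ to $1$. Hence $\eta_1-\eta_0=-\frac1\theta\log k_0$, and

$$\log\frac{k_*(\eta_0)e^{-\eta_0}}{k_*(\eta_1)e^{-\eta_1}}=\frac{1-\theta}\theta\log\frac{1-\theta}{1-V}+\log\frac\theta V=\frac{\mathrm{KL}(\theta\|V)}\theta=\log\frac\alpha\beta.$$

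Therefore $k_*(\eta_1)e^{-\eta_1}=\beta$.

Below we modify $k_*$ to the right of $\eta_1$ in two ways. For each modification $k$, we set

$$f(\eta)=\int_{-\infty}^\eta k,\qquad\phi_n(x)=\frac{f(\log(h_nx))}{h_n},\qquad\phi_n(0)=0.$$

With $\eta=\log(h_nx)$, this gives

$$\phi_n'(x)=k(\eta)e^{-\eta},\qquad P\phi_n(x)-\phi_n(x)=\Delta_nf(\eta).$$

Also $P\phi_n(0)=\phi_n(0)$. Put $a=e^{\eta_0}/h_n$ and $b=e^{\eta_1}/h_n$, and fix $\delta\in(0,1)$.

*The gate certificate.* Let $k=k_*$ up to $\eta_1$, and $k=(1-\delta)k_1$ afterwards. Then $\phi_n$ is nondecreasing and Lipschitz in $\log x$. Its slope is at most $\alpha$ everywhere, and at least $\beta$ on $(0,b)$. Hence $c(x,y)+\phi_n(y)\le\phi_n(x)$ whenever $x\le b$ or $y\ge x$.

By Lemma C.1(ii), for large $n$,

$$P\phi_n-\phi_n\le1-V+\delta\ \text{ everywhere},\qquad P\phi_n-\phi_n\le-V+2\delta\ \text{ on }(b,\infty).$$

So $(\phi_n,b)$ is a gate certificate of level $V-2\delta$. Corollary A.3 gives $U_n^*\ge V-2\delta$.

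*The speculator certificate.* Let $k=k_*$ until it reaches $k_1+\delta$, which happens strictly after $\eta_1$. Then let $k$ decrease with slope $-\delta$ until it reaches zero, and stay there. Now $k$ is Lipschitz and $\phi_n$ is bounded. The slope of $\phi_n$ is $\alpha$ on $(0,a)$ and at most $\beta$ on $(b,\infty)$. Hence $c(x,\bar x)+\phi_n(\bar x)\ge\phi_n(x)$ for all $x$.

Almost everywhere, $k'-\theta k\ge-\delta-\theta(k_1+\delta)\ge-V-2\delta$. On a neighborhood of $[\eta_0,\eta_1]$, we have $k'-\theta k\ge1-V-\delta$. By Lemma C.1(i), for large $n$,

$$P\phi_n-\phi_n\ge-V-3\delta\ \text{ everywhere},\qquad P\phi_n-\phi_n\ge1-V-2\delta\ \text{ on }[a,b].$$

So $\phi_n$ and $[a,b]$ form a speculator certificate of level $V+3\delta$, and $U_n^*\le V+3\delta$.

Since $\delta$ was arbitrary, $U_n^*\to V$. ∎

### C.3 Proof of Proposition 4.2

Put $K=\beta/(\rho-\beta)$ and $\eta_1=\log(\beta/\rho)$, and fix $\delta\in(0,1)$. Let $f(\eta)=-\log(1-e^\eta)$ for $\eta\le\eta_1$, with $f(-\infty)=0$. Continue $f$ beyond $\eta_1$ with slope $(1-\delta)K$. On the left piece, $k=f'$ satisfies $k\le K$, with equality at $\eta_1$, and

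$$k'-\theta k=k(1+k-\theta)\le K(1+K-\theta).$$

Given reserves $R$, supply $S$ and price $p$, let

$$\xi=\frac{\beta S}{pR},\qquad\Pi=\log R-f(\log\xi)\le\log N.$$

The gate opens exactly when $\xi\le\beta/\rho$ before trading.

Trading never decreases $\Pi$. To see this, note that $\Pi$ is increasing in $R$, so we may treat all trades as one net trade at price $\beta$. Along such a trade,

$$d\Pi=\big(\xi-(1-\xi)k(\log\xi)\big)\,d\log S.$$

The coefficient is zero for $\xi<\beta/\rho$ and positive for $\xi>\beta/\rho$. Minting increases $S$, and redemption takes place only in the region $\xi\le\beta/\rho$.

Minting at price $\alpha$ moves the reserve ratio $pR/S$ towards $\alpha<\rho$. So if $o_t=0$, we still have $\xi>\beta/\rho$ after trading. By Lemma C.1(ii), for large $n$, the conditional expected change in $\Pi$ at the next price move is at least

$$h_n\big(\theta(1-\delta)K-\delta\big)\quad\text{if }o_t=0,\qquad-h_n\big(K(1+K-\theta)+\delta\big)\quad\text{if }o_t=1.$$

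These changes have uniformly bounded variance, because $f$ is Lipschitz. Since $\Pi$ is bounded above, the martingale strong law gives, almost surely,

$$\liminf_{T\to\infty} A_T\ge\frac{\theta(1-\delta)K-\delta}{K(1+K-\theta\delta)}.$$

As $\delta\to0$, the right side tends to $\theta/(1+K)=(1-\beta/\rho)\theta$. ∎
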